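# Subproblem accuracy, small weights and the sharp complexity of adaptive cubic regularization for smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive cubic regularization (ARC) with exact Hessians on convex objectives with Lipschitz Hessian and bounded level sets. Cartis, Gould and Toint [Optim. Methods Softw. 27 (2012), pp. 197–219] showed that $\mathcal O(\epsilon^{-1/2})$ evaluations reduce the optimality gap to $\epsilon$, and that $\mathcal O(\epsilon^{-1})$ do the same for the gradient. They assumed a floor $\sigma_{\min}>0$ on the regularization weight and a relative subproblem residual of order $\|g_k\|^2$. We determine how far these results can be improved.

Let the steps minimize the model over arbitrary subspaces containing the gradient, with relative residual of order $\|g_k\|^q$, and put $p=\min(q,1/3)$. If very successful iterations reduce the weight by a fixed factor and there is no floor, the two complexities are $\Theta(\epsilon^{-(1-p)/(1+p)})$ and $\Theta(\epsilon^{-(1-p)})$. With a floor both are $\mathcal O(\epsilon^{-1/2})$, and we find the best powers of $\sigma_{\min}$ in these bounds. Newton's method, when all its steps give sufficient decrease, has gradient complexity $\Theta(\epsilon^{-2/3})$, which is worse than that of ARC with a fixed floor. Our examples depend on $\epsilon$, but their dimension and problem constants do not. Those for $q<1/3$ use subspaces that are not Krylov subspaces.

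**Keywords:** cubic regularization, Newton's method, convex optimization, lower complexity bounds

## 1. Introduction

Cubic regularization [6,16] globalizes Newton's method for minimizing $f:\mathbb R^n\to\mathbb R$ by means of the model

$$m_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks+\tfrac13\sigma_k\|s\|^3. \tag{1}$$

Here $g_k=g(x_k)$ and $H_k=H(x_k)$ are the gradient and Hessian of $f$, and the norm is Euclidean. An implementation must decide how accurately to minimize $m_k$, and how small the weight $\sigma_k$ may become. This paper shows that on convex problems the two decisions are linked. We consider the following form of the ARC method of [6,7].

**Algorithm 1.1 (ARC).** *Choose $x_0$, $\sigma_0>0$, $0\le\sigma_{\min}\le\min(1,\sigma_0)$, $0<\gamma_3<1<\gamma_1\le\gamma_2$, $0<\eta_1\le\eta_2<1$ and $\kappa_\theta\in(0,1)$. For $k=0,1,\dots$, while $g_k\ne0$:*

1. *Let $s_k$ minimize $m_k$ over a subspace $\mathcal L_k\ni g_k$, chosen so that $r_k=\nabla m_k(s_k)$ satisfies a termination criterion.*
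2. *Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-m_k(s_k)]$.*
3. *If $\rho_k\ge\eta_1$ (a successful iteration), set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.*
4. *If $\rho_k>\eta_2$ (a very successful iteration), set $\sigma_{k+1}=\max(\sigma_{\min},\gamma_3\sigma_k)$. Otherwise take $\sigma_{k+1}$ in $[\sigma_k,\gamma_1\sigma_k]$ if the iteration is successful, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ if it is not.*

The termination criteria of interest are of inexact Newton type [9]:

$$\textbf{TC.g}(q)\qquad \|r_k\|\le\kappa_\theta\min(1,\|g_k\|^q)\,\|g_k\|,\quad q\ge0,$$

$$\textbf{TC.s}\qquad \|r_k\|\le\kappa_\theta\min(1,\|s_k\|)\,\|g_k\|.$$

A step is *exact* if $r_k=0$. It is a *Krylov step* if $\mathcal L_k=\operatorname{span}\{g_k,H_kg_k,\dots,H_k^{m-1}g_k\}$ for some $m$. We write $\Delta_k=f(x_k)-\min f$.

For convex $f$ with Lipschitz Hessian and bounded level sets, Cartis, Gould and Toint [7, §3.1] analyse TC.g(2) with $\sigma_{\min}>0$. Their bounds on the number of successful iterations are $\mathcal O(\sigma_{\min}^{-3/2}\epsilon^{-1/2})$ for $\Delta_k\le\epsilon$ and $\mathcal O(\sigma_{\min}^{-3/2}\epsilon^{-1})$ for $\|g_k\|\le\epsilon$. They remark that TC.s appears too weak for their argument. They also note that their slow example becomes faster when $\sigma_k\to0$, and ask whether Newton's method always has better worst-case complexity than ARC on convex problems.

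The order $\epsilon^{-1/2}$ for the gap with exact steps is due to Nesterov and Polyak [16]. Grapiglia and Nesterov [11] obtain the same order for the gradient, using residuals of size $\mathcal O(\|s_k\|^2)$ and a different acceptance test. Other convex analyses control the error in the model value [10], fix the Krylov dimension [15], or use trust regions [17].

As for lower bounds, the oracle complexity of reducing the gap is of order $\epsilon^{-2/7}$ in high dimension [2], which does not decide the behaviour of ARC. The examples of slow Newton iterations in [5,8] are nonconvex. The convex counterexamples in [4,14] concern failure to converge.

Our results are expressed through the exponent

$$p=\begin{cases}\min(q,1/3)&\text{for TC.g}(q),\\ 0&\text{for TC.s with arbitrary subspaces},\\ 1/3&\text{for TC.s with Krylov steps, and for exact steps.}\end{cases} \tag{2}$$

Under the above assumptions on $f$, we prove evaluation bounds of the following orders.

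| | $\Delta_k\le\epsilon$ | $\Vert g_k\Vert\le\epsilon$ |
|---|---|---|
| $\sigma_{\min}\ge0$ | $\epsilon^{-(1-p)/(1+p)}$ | $\epsilon^{-(1-p)}$ |
| $\sigma_{\min}>0$ | $\sigma_{\min}^{-(1-3p)/4}\epsilon^{-1/2}$ | $\sigma_{\min}^{-(1-2p)/4}\epsilon^{-1/2}$ |

We then construct examples showing that the first row is attained when $\sigma_{\min}=0$, and that neither power of $\sigma_{\min}$ in the second row can be improved. The worst case is taken over objectives and over all subspaces that the algorithm permits. There are three consequences.

- Without a floor, TC.g($q$) guarantees the order $\epsilon^{-1/2}$ for the gap if and only if $q\ge1/3$.
- TC.s guarantees this order if there is a floor or if Krylov steps are used. Otherwise it guarantees only the steepest-descent order $\epsilon^{-1}$.
- Even with exact steps, removing the floor raises the gradient complexity from $\epsilon^{-1/2}$ to $\epsilon^{-2/3}$. The same construction applies to Newton's method, so the question in [7] has a negative answer.

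Section 2 proves the upper bounds, Section 3 gives the examples, and Section 4 lists some remaining questions.

## 2. The complexity of inexact ARC on convex objectives

We assume the following, with labels as in [7].

**AF.3, AF.7** $\quad f\in C^2(\mathbb R^n)$ and $f$ is convex.

**AF.6′** $\quad\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**AF.8** $\quad f$ has a minimizer $x_*$, and $\|x-x_*\|\le D$ whenever $f(x)\le f(x_0)$.

Let $\mathcal F(L,D,\kappa_0)$ be the class of pairs $(f,x_0)$ that satisfy these assumptions and $\|g_0\|\le\kappa_0$. Throughout this section $(f,x_0)$ belongs to this class. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $L$, $D$, $\kappa_0$ and the parameters of the algorithm **other than $\sigma_{\min}$**.

### 2.1 Basic properties of the iteration

The first lemma is standard [6,7]. It allows us to count only successful iterations.

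**Lemma 2.1.** *We have $\sigma_k\le\sigma_{\max}:=\max(\sigma_0,\gamma_2L/2)$ for all $k$. If $S$ of the first $k$ iterations are successful, then $k\lesssim1+S$.*

*Proof.* If $\sigma_k\ge L/2$, then $f(x_k+s_k)\le m_k(s_k)$ by AF.6′. Hence $\rho_k\ge1$ and $\sigma_{k+1}\le\sigma_k$, which gives the first claim. The second follows from $\sigma_0\gamma_3^S\gamma_1^{k-S}\le\sigma_k\le\sigma_{\max}$. ∎

Put $A_k=H_k+\sigma_k\|s_k\|I$, so that $r_k=g_k+A_ks_k$. Since $r_k\perp s_k$,

$$\pi_k:=-g_k^Ts_k=s_k^TA_ks_k\ge\sigma_k\|s_k\|^3, \tag{3}$$

$$f(x_k)-m_k(s_k)=\tfrac12\pi_k+\tfrac16\sigma_k\|s_k\|^3\in\left[\tfrac12\pi_k,\tfrac23\pi_k\right]. \tag{4}$$

Convexity gives $\Delta_0\le\kappa_0D$. On successful iterations we therefore have

$$\Delta_k-\Delta_{k+1}\ge\tfrac12\eta_1\pi_k,\qquad\pi_k\lesssim1,\qquad\|s_k\|\le2D. \tag{5}$$

### 2.2 Estimates for the gradient and the gap

The Taylor error in the gradient is usually bounded by $\frac12L\|s_k\|^2$. For long steps, convexity gives a much better bound.

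**Lemma 2.2.** *On every successful iteration,*

$$\|g_{k+1}\|\le\kappa_\theta\|g_k\|+\left(2\sqrt L+\sqrt{\sigma_{\max}}\right)\sqrt{\|s_k\|\pi_k}. \tag{6}$$

*Proof.* Fix $s=s_k$ and consider $E(x)=f(x+s)-f(x)-g(x)^Ts\ge0$. Its gradient is

$$\nabla E(x)=[g(x+s)-g(x)]-H(x)s.$$

By AF.6′, each of the two terms is Lipschitz in $x$ with constant $L\|s\|$. A nonnegative function with $\Lambda$-Lipschitz gradient satisfies $\|\nabla E\|^2\le2\Lambda E$, as one sees by evaluating it at $x-\nabla E(x)/\Lambda$. Also $E(x_k)\le\pi_k$, because $f(x_{k+1})\le f(x_k)$. Hence

$$\|\nabla E(x_k)\|^2\le4L\|s\|\pi_k.$$

Now $g_{k+1}=r_k+\nabla E(x_k)-\sigma_k\|s\|s$. Both criteria give $\|r_k\|\le\kappa_\theta\|g_k\|$, and (3) gives $\sigma_k\|s\|^2\le\sqrt{\sigma_{\max}\|s\|\pi_k}$. ∎

**Lemma 2.3.** *If iteration $k$ is successful and $y^TA_ky\le\pi_k$, then $\Delta_k\lesssim\|g_k+A_ky\|+\pi_k^{2/3}$.*

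*Proof.* Let $e=x_k-x_*$, $a=g_k^Te\ge\Delta_k$ and $\tau=\min(1,\pi_k^{1/3})$. Convexity and AF.6′ give

$$0\le g(x_k-\tau e)^Te\le a-\tau e^TH_ke+\tfrac12LD^3\tau^2.$$

Moreover, $\sigma_k\|s_k\|\le\sigma_{\max}^{2/3}\pi_k^{1/3}$ by (3). As $\pi_k\lesssim1$, it follows that

$$\pi_k\,e^TA_ke\lesssim a\pi_k^{2/3}+\pi_k^{4/3}.$$

By the Cauchy–Schwarz and Young inequalities, for some $C\lesssim1$,

$$a=(g_k+A_ky)^Te-y^TA_ke\le D\|g_k+A_ky\|+\sqrt{\pi_k\,e^TA_ke}\le D\|g_k+A_ky\|+\tfrac12a+C\pi_k^{2/3}.$$

Subtracting $a/2$ proves the claim. ∎

The choice $y=s_k$ is always available. Krylov steps provide a second one.

**Lemma 2.4.** *For a Krylov step, there is $y$ with $y^TA_ky\le\pi_k$ and $\|g_k+A_ky\|\le\pi_k/\|s_k\|$.*

*Proof.* Let $m=\dim\mathcal L_k$. The matrices $A_k\succ0$ and $H_k$ generate the same Krylov subspaces, and $g_k+A_ks_k\perp\mathcal L_k$. Thus $s_k=y_m$, where $y_0=0,y_1,\dots$ are the conjugate gradient iterates for $A_ky=-g_k$.

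We use the classical identities of [13]. The residuals $e_j=g_k+A_ky_j$, $j<m$, are nonzero and mutually orthogonal, and there are $\alpha_j>0$ such that

$$y_{j+1}-y_j=-\alpha_j\|e_j\|^2\sum_{i\le j}\frac{e_i}{\|e_i\|^2},\qquad y_j^TA_ky_j=\sum_{i<j}\alpha_i\|e_i\|^2.$$

With $\mu=(\sum_{i<m}\|e_i\|^{-2})^{-1/2}$, these give $\|s_k\|\le\pi_k/\mu$ and $y_j^TA_ky_j\le\pi_k$. The convex combination $y=\mu^2\sum_{i<m}y_i/\|e_i\|^2$ therefore satisfies $y^TA_ky\le\pi_k$. By orthogonality, $\|g_k+A_ky\|=\mu\le\pi_k/\|s_k\|$. ∎

In every case of (2), successful iterations now satisfy

$$\Delta_k\lesssim\pi_k^{2/3}+\|g_k\|^{1+p}. \tag{7}$$

Except for TC.s with Krylov steps, this is Lemma 2.3 with $y=s_k$, since $\|r_k\|\le\|g_k\|^{1+p}$. In the remaining case, the better of the two choices of $y$ has residual at most

$$\min\left(\pi_k/\|s_k\|,\ \|s_k\|\|g_k\|\right)\le\sqrt{\pi_k\|g_k\|}\le\pi_k^{4/5}+\|g_k\|^{4/3},$$

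and $\pi_k^{4/5}\lesssim\pi_k^{2/3}$.

### 2.3 Evaluation bounds

**Theorem 2.5.** *Apply Algorithm 1.1 to $(f,x_0)\in\mathcal F(L,D,\kappa_0)$, and let $p$ be given by (2). For $\epsilon\in(0,1]$, let $N_f$ and $N_g$ be the numbers of successful iterations with $\Delta_k>\epsilon$ and with $\|g_k\|>\epsilon$, respectively. Then*

$$N_f\lesssim\epsilon^{-(1-p)/(1+p)},\qquad N_g\lesssim\epsilon^{-(1-p)}. \tag{8}$$

*If $\sigma_{\min}>0$, then also*

$$N_f\lesssim\sigma_{\min}^{-(1-3p)/4}\epsilon^{-1/2},\qquad N_g\lesssim\sigma_{\min}^{-(1-2p)/4}\epsilon^{-1/2}. \tag{9}$$

*Bounds of the same orders hold for the total number of evaluations needed to reach each accuracy.*

*Proof.* The last statement follows from Lemma 2.1, so we delete the unsuccessful iterations and renumber. Define

$$d_0=1,\qquad d_{k+1}=\kappa_\theta d_k+\pi_k,\qquad\Phi_k=4\Delta_k/\eta_1+d_k.$$

Then $\max(\kappa_\theta d_k,\pi_k)\le d_{k+1}\lesssim1$. By (5),

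$$\Phi_k-\Phi_{k+1}\ge\pi_k+(1-\kappa_\theta)d_k\ge(1-\kappa_\theta)d_{k+1}. \tag{10}$$

By (5) and (3), we have $\sqrt{\|s_j\|\pi_j}\lesssim\min(\pi_j^{1/2},\sigma_{\min}^{-1/6}\pi_j^{2/3})$, where the second entry is infinite if $\sigma_{\min}=0$. For $\nu\in\{1/2,2/3\}$ and $i<k$, the definition of $d_k$ gives

$$\kappa_\theta^k\le d_k^\nu,\qquad\kappa_\theta^i\pi_{k-1-i}^\nu\le\kappa_\theta^{i/3}d_k^\nu.$$

Iterating (6) and summing a geometric series, we obtain

$$\|g_k\|\lesssim\min\left(d_k^{1/2},\ \sigma_{\min}^{-1/6}d_k^{2/3}\right). \tag{11}$$

We insert (11) into (7) in two ways. We may use its first entry throughout. Alternatively, we may write $\|g_k\|^{1+p}=\|g_k\|^{4p}\|g_k\|^{1-3p}$ and use the first and second entries for the respective factors. This gives $\Phi_k\lesssim Md_{k+1}^\alpha$ with

$$(M,\alpha)=\left(1,\tfrac{1+p}2\right)\quad\text{or}\quad(M,\alpha)=\left(\sigma_{\min}^{-(1-3p)/6},\tfrac23\right). \tag{12}$$

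By (10) and the convexity of $t\mapsto t^{1-1/\alpha}$,

$$\Phi_{k+1}^{1-1/\alpha}-\Phi_k^{1-1/\alpha}\ge(1/\alpha-1)\,\Phi_k^{-1/\alpha}(\Phi_k-\Phi_{k+1})\gtrsim M^{-1/\alpha}.$$

Summing yields

$$\Delta_k\le\Phi_k\lesssim k\,(M/k)^{1/(1-\alpha)},\qquad k\ge1. \tag{13}$$

The two choices in (12) give the two bounds on $N_f$.

Finally, $\sum_{j>k}d_j\lesssim\Phi_k$ by (10). By (13), all but at most $2k+1$ indices $j$ therefore satisfy $d_j\lesssim(M/k)^{1/(1-\alpha)}$. For these indices, (11) gives $\|g_j\|\lesssim k^{-1/(1-p)}$ with the first choice in (12), and $\|g_j\|\lesssim\sigma_{\min}^{-(1-2p)/2}k^{-2}$ with the second. The bounds on $N_g$ follow. ∎

## 3. Sharpness of the bounds

Our main result is the following.

**Theorem 3.1.** *Fix the parameters of Algorithm 1.1 other than $\sigma_{\min}$, and fix one of the cases in (2). There are positive constants $n,L,D,\kappa_0,c,\xi_0$ with the following property. For every $\xi\in(0,\xi_0]$ and $\sigma_{\min}\in[0,\xi^2]$, there exist $(f,x_0)\in\mathcal F(L,D,\kappa_0)$ on $\mathbb R^n$ and an admissible choice of subspaces such that every iteration $k\le c\,\xi^{-(1-p)}$ is very successful and satisfies*

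$$\|g_k\|\ge\xi,\qquad\Delta_k\ge c\,\xi^{1+p}.$$

*The Hessian of $f$ is bounded on $\mathbb R^n$, uniformly in $\xi$ and $\sigma_{\min}$. If $p=1/3$, all steps are exact.*

**Corollary 3.2.** *On this class, and in the worst case over admissible subspaces, both bounds (8) are attained in order when $\sigma_{\min}=0$. Neither bound in (9) holds for all $\epsilon$ and $\sigma_{\min}$ with a smaller power of $1/\sigma_{\min}$.*

*Proof.* Take $\epsilon=c\,\xi^{1+p}/2$ for the gap and $\epsilon=\xi/2$ for the gradient. The bounds (8) are then of order $\xi^{-(1-p)}$, and so are the bounds (9) with $\sigma_{\min}=\xi^2$. Let $\xi\to0$. ∎

The examples have two main parts. In two variables the iterates oscillate with long steps, each of which recreates a gradient of size $\xi$ while changing the model by only $\mathcal O(\xi^2)$. In the other variables the objective decreases by an amount of order $\xi^2$ per step, which is enough for the step to be very successful.

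### 3.1 Building blocks

From now on $\xi$ is sufficiently small. The constants in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$ depend only on the quantities fixed in Theorem 3.1. We call a function *regular* if it is convex and $C^2$, and its Hessian has norm $\lesssim1$ and Lipschitz constant $\lesssim1$ on the whole space.

We first suppose that the weights are already small. Let $\xi^2\ge\hat\sigma_0\ge\hat\sigma_1\ge\dots\ge0$ be given. A *slow run of length $N$* consists of a regular function $f$ and points $x_0,\dots,x_N$ of norm $\lesssim1$ with the following properties. For each $k<N$, the step $s_k=x_{k+1}-x_k$ minimizes the model (1) with weight $\hat\sigma_k$ over a subspace containing $g_k$, and

$$\rho_k>\eta_2,\qquad\xi\le\|g_k\|\lesssim\xi,\qquad f(x_k)-f(x_{k+1})\ge\xi^2. \tag{14}$$

For $\ell>0$, let $\chi_\ell$ be the $C^2$ function that vanishes on $(-\infty,-\ell]$ and satisfies

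$$\chi_\ell''(z)=\ell^{-1}\max(0,1-|z|/\ell).$$

It is convex and nondecreasing, and $\chi_\ell(z)\ge z$ with equality for $z\ge\ell$. Also $\chi_\ell'(0)=1/2$, and $\chi_\ell''$ has Lipschitz constant $\ell^{-2}$.

The function $\nu(y)=\frac14+\chi_{1/8}(\|y\|-\frac14)$ on $\mathbb R^2$ is regular and equals $\|y\|$ when $\|y\|\ge3/8$. Define

$$\Gamma(u,v)=\nu(u+2,v)+\nu(u-2,v).$$

This function is even in $u$, and near $(\pm1,\xi)$ it is the sum of the distances to $(2,0)$ and $(-2,0)$. Denote its partial derivatives at $(1,\xi)$ by $\Gamma_1,\Gamma_2,\Gamma_{11},\Gamma_{12}$. Direct differentiation gives

$$\Gamma_1=\tfrac49\xi^2+\mathcal O(\xi^4),\qquad\Gamma_{11}=\tfrac{28}{27}\xi^2+\mathcal O(\xi^4),\qquad\Gamma_{12}=\tfrac89\xi+\mathcal O(\xi^3). \tag{15}$$

For a number $\beta$ to be chosen, let $G(u,v)=\Gamma(u,v)+(\beta-\Gamma_2)v$. In both examples the first two coordinates of $x_k$ are $u_k=(-1)^k$ and $v_k=\xi$. At these points,

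$$\nabla G=(u_k\Gamma_1,\ \beta),\qquad\nabla^2G\,(-2u_k,0)^T=(-2u_k\Gamma_{11},\ -2\Gamma_{12})^T. \tag{16}$$

### 3.2 An example with inexact steps

In this example, the gradient produced by the oscillation makes the tolerance large enough to hide a direction of descent.

**Lemma 3.3.** *Let $0\le p<1/3$. There is a slow run of length $N=\lceil\xi^{-(1-p)}\rceil$ in $\mathbb R^4$ whose steps have norm $3$ and satisfy TC.g($p$). If $p=0$, they also satisfy TC.s.*

*Proof.* Put $a=\kappa_\theta\xi^{1+p}/3$, and let $\beta$ be the larger root of

$$\beta(\beta-2\Gamma_{12})=-a^2+\Gamma_1(2\Gamma_{11}-\Gamma_1). \tag{17}$$

By (15) and $a\le\xi/3$, this root is real and lies in $[\xi,2\xi]$. Define

$$\pi_k=4\Gamma_{11}+27\hat\sigma_k,\qquad a_k=\sqrt{a^2+3\hat\sigma_k\pi_k},\qquad w_k=\frac{\pi_k-2\Gamma_1}{a_k}.$$

The sequence $a_k$ is nonincreasing, with $0\le a_k-a\lesssim\xi^4/a$. Also $w_k\asymp\xi^2/a\asymp\xi^{1-p}$.

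Set $t_0=0$, $t_{k+1}=t_k-w_k$, and

$$\psi(t)=a_Nt+\sum_{k<N}(a_k-a_{k+1})\,\chi_{w_k/2}\left(t-t_k+\tfrac12w_k\right).$$

Then $\psi$ is convex, $\psi'(t_k)=a_k$ and $\psi''(t_k)=0$. The second derivative of the $k$th summand is supported on $[t_{k+1},t_k]$. It has size $\lesssim\xi^2$ and Lipschitz constant $\lesssim a$. Hence $\psi$ is regular.

Take $f(u,v,t,\zeta)=G(u,v)+\psi(t)$, $x_0=(1,\xi,0,0)$ and

$$s_k=\left(-2u_k,\ 0,\ -w_k,\ \pm\sqrt{5-w_k^2}\right).$$

The last coordinate serves only to make $\|s_k\|=3$. We choose its sign so that $|\zeta_k|\le\sqrt5$ throughout. Since $\sum_{k<N}w_k\lesssim1$, all the points have norm $\lesssim1$.

By (16),

$$g_k=(u_k\Gamma_1,\beta,a_k,0),\qquad r_k=\big(u_k(\Gamma_1-2\Gamma_{11}),\ \beta-2\Gamma_{12},\ a_k,\ 0\big)+3\hat\sigma_ks_k.$$

In particular, $\xi\le\|g_k\|\lesssim\xi$ and $g_k^Ts_k=-\pi_k$. The definitions and (17) give

$$s_k^Tr_k=-\pi_k+4\Gamma_{11}+27\hat\sigma_k=0,$$

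$$g_k^Tr_k=\Gamma_1(\Gamma_1-2\Gamma_{11})+\beta(\beta-2\Gamma_{12})+a_k^2-3\hat\sigma_k\pi_k=0.$$

As $m_k$ is convex, $s_k$ minimizes it over $\operatorname{span}\{g_k,s_k\}$.

Equation (17) also gives $|\beta-2\Gamma_{12}|\le a/3+\mathcal O(\xi^3)$. Therefore

$$\|r_k\|\le\tfrac43a+\mathcal O(\xi^2)\le\kappa_\theta\xi^{1+p},$$

which proves the claims about the termination criteria.

Finally, $2\Gamma_1/\pi_k\le3/14+o(1)$ and $a/a_k\to1$ as $\xi\to0$, uniformly in $k$. Thus

$$f(x_k)-f(x_{k+1})\ge aw_k=\frac a{a_k}(\pi_k-2\Gamma_1)\ge\tfrac23\pi_k\ge\xi^2.$$

By (4), $\rho_k\ge1$. ∎

### 3.3 An example with exact steps

An exact step cannot overlook a direction of descent, so progress must be blocked by curvature at every iterate. To make room for this curvature in a convex function, we place the iterates along a fractal curve.

Assouad's embedding theorem [3], applied to $[0,1]$ with the metric $|a-b|^{1/2}$, gives absolute constants $m$ and $C_0$ and a map $Z:[0,1]\to\mathbb R^m$ with $Z(0)=0$ and

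$$|a-b|\le\|Z(a)-Z(b)\|^2\le C_0|a-b|\qquad\text{for all }a,b\in[0,1]. \tag{18}$$

We shall also smooth a maximum of convex functions, a device familiar from oracle lower bounds [1,12].

**Lemma 3.4.** *There is a slow run of length $N\asymp\xi^{-2/3}$ in $\mathbb R^{m+3}$ with exact steps. It satisfies $H_k\succ0$ for $k\le N$ and $g_{k+1}^Ts_k=0$ for $k<N$. If $\hat\sigma_k=0$, then $\rho_k=1$.*

*Proof.* Let $N=\lfloor c_0\xi^{-2/3}\rfloor$, $\mu=N^{-2}$ and $\delta=N^{-3}$, where $c_0\in(0,1]$ is fixed below. Then $\xi^2\le c_0^3\delta$. Take $\beta=2\Gamma_{12}$, and regard $G$ as a function of $x=(u,v,t,\zeta)\in\mathbb R^{3+m}$.

*The points.* Put $\zeta_k=Z(k/N)$ and

$$b(x)=\mu(t+\|\zeta\|^2),\qquad E_k=\mu\|\zeta_{k+1}-\zeta_k\|^2\in[\delta,C_0\delta].$$

Define $x_k=(u_k,\xi,t_k,\zeta_k)$ by $t_0=0$ and

$$b(x_k)-b(x_{k+1})=E_k+2\Gamma_1. \tag{19}$$

Since $0<2\Gamma_1\le\delta$, we have $|b(x_k)|\le(C_0+1)\mu$. So $\|x_k\|$ is bounded by an absolute constant.

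Let $b_k=\nabla b(x_k)$ and $l_k(x)=b(x_k)+b_k^T(x-x_k)$. By (18),

$$\delta|j-k|\le b(x_j)-l_k(x_j)=\mu\|\zeta_j-\zeta_k\|^2\le C_0\delta|j-k|. \tag{20}$$

Together with (19), this gives

$$b_k^Ts_k=-2E_k-2\Gamma_1,\qquad b_{k+1}^Ts_k=-2\Gamma_1,\qquad|b_k^T(x_j-x_k)|\lesssim\delta|j-k|. \tag{21}$$

*The Hessians.* For $k<N$, define

$$y_k=-b_k-\nabla G(x_k)-\nabla^2G(x_k)s_k-(\xi^2+\hat\sigma_k\|s_k\|)s_k.$$

By (15), (16) and the choice of $\beta$, we have $\|y_k+b_k\|\le C\xi^2$ for an absolute constant $C$. Using (21), we can therefore fix $c_0$ so small that, for all $k<N$,

$$y_k^Ts_k\ge\delta,\qquad\frac{\delta}{\delta+\hat\sigma_k\|s_k\|^3/6}>\eta_2. \tag{22}$$

Set $Q_k=\xi^2I+y_ky_k^T/(y_k^Ts_k)$ for $k<N$, and $Q_N=\xi^2I$. Write $\|x\|_k=(x^TQ_kx)^{1/2}$. By (21), (22) and the bound on $y_k+b_k$, there is an absolute constant $C_1\ge1$ such that

$$\|b_k\|\le C_1\mu,\qquad\|Q_k\|^{1/2}\le C_1N\sqrt\delta,\qquad\|x_j-x_k\|_k\le C_1|j-k|\sqrt\delta. \tag{23}$$

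*Interpolation.* We construct a regular function $F$ with

$$F(x_k)=b(x_k),\qquad\nabla F(x_k)=b_k,\qquad\nabla^2F(x_k)=Q_k,\qquad0\le k\le N. \tag{24}$$

Put $\tau=\sqrt\delta/(4C_1)$ and $R=1/(16C_1^2N)$. Let $h(z)=z^2/2$ for $0\le z\le\tau$, and $h(z)=\tau z-\tau^2/2$ for $z\ge\tau$. Fix a smooth, even probability density $\varphi$ supported in the unit ball of $\mathbb R^{m+3}$. Define

$$c_k=\tfrac12\int\|Rz\|_k^2\,\varphi(z)\,dz,\qquad P_k(x)=l_k(x)+h(\|x-x_k\|_k)-c_k,$$

$$F(x)=\int\max_{0\le k\le N}P_k(x+Rz)\,\varphi(z)\,dz.$$

Each $P_k$ is convex and, by (23), Lipschitz with constant $2C_1\mu$. Hence $F$ is convex and smooth. Its second and third derivatives are $\mathcal O(\mu/R)$ and $\mathcal O(\mu/R^2)=\mathcal O(1)$, so $F$ is regular.

Consider the ball $\|x-x_j\|\le2R$. On it, (23) gives $\|x-x_j\|_j\le\tau$, so $P_j$ is quadratic there and $0\le c_j\le\tau^2/2\le\delta/32$. For $k\ne j$, the relations (20), (23) and $h(z)\le\tau z$ give

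$$P_k(x_j)\le b(x_j)-\tfrac34\delta,\qquad\text{whereas}\qquad P_j(x_j)\ge b(x_j)-\tfrac1{32}\delta.$$

On the ball, each $P_k$ differs from its value at $x_j$ by at most $4C_1\mu R\le\delta/4$. So $P_j$ attains the maximum throughout the ball. Since $\varphi$ is even, it follows that $F(x)=l_j(x)+\frac12\|x-x_j\|_j^2$ for $\|x-x_j\|\le R$. This proves (24).

*The run.* Let $f=G+F$. Then $H_k\succeq Q_k\succ0$. The identity $Q_ks_k=\xi^2s_k+y_k$ says precisely that $r_k=0$, so the steps are exact.

By (16) and (21), $\pi_k=2(E_k+2\Gamma_1)$ and $g_{k+1}^Ts_k=0$. As $G$ is even in $u$, (19) gives

$$f(x_k)-f(x_{k+1})=\pi_k/2\ge\delta\ge\xi^2.$$

By (4) and (22), $\rho_k>\eta_2$, with $\rho_k=1$ if $\hat\sigma_k=0$. Finally, $\xi\le\beta\le\|g_k\|\lesssim\xi+\mu\lesssim\xi$. ∎

### 3.4 Completing the examples

It remains to start from the prescribed weight $\sigma_0$ and to bound the level set. Let $\sigma_{\min}\le\xi^2$. As long as all iterations are very successful, the weights are $\sigma_k=\max(\sigma_{\min},\gamma_3^k\sigma_0)$. Let $K$ be the least integer with $\gamma_3^K\sigma_0\le\xi^2$, and take $\hat\sigma_k=\sigma_{K+k}$. The next lemma is proved in the Appendix.

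**Lemma 3.5.** *Let $f,x_0,\dots,x_N$ be a slow run for these weights. There are a regular function $\hat f(x,z)$, with $z\in\mathbb R$, and a number $0<z_0\lesssim1$ such that:*

1. *From $(x_0,z_0)$ and the weight $\sigma_0$, ARC with exact steps reaches $(x_0,0)$ in $K$ very successful iterations. On these iterations the gradient norm lies in $[\xi,2\sigma_0]$.*
2. *We have $\hat f(x,z)=f(x)$ near each of the points $(x_k,0)$, $0\le k\le N$.*

**Lemma 3.6.** *Let $f$ be regular, with $\|g(x_0)\|\le\kappa_0\lesssim1$, and let $0\le R_0\lesssim1$. There is a regular $\tilde f$ that equals $f$ on the ball $\|x-x_0\|\le R_0+1$ and satisfies AF.8 with $D\lesssim1$.*

*Proof.* Take $\tilde f(x)=f(x)+(\kappa_0+1)\chi_1(\|x-x_0\|-R_0-2)$. The added term is regular and vanishes on the ball. Convexity and $\chi_1(z)\ge z$ give

$$\tilde f(x)\ge\tilde f(x_0)+\|x-x_0\|-(\kappa_0+1)(R_0+2).$$

Hence a minimizer exists, and AF.8 holds with $D=2(\kappa_0+1)(R_0+2)$. ∎

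*Proof of Theorem 3.1.* Take the slow run of Lemma 3.3 if $p<1/3$, and that of Lemma 3.4 if $p=1/3$. Exact steps satisfy every termination criterion. They are also Krylov steps, because $-A_k^{-1}g_k$ lies in the largest Krylov subspace.

Apply Lemma 3.5, and then Lemma 3.6 with a ball containing all the iterates. The resulting problem lies in a class $\mathcal F(L,D,\kappa_0)$ independent of $\xi$ and $\sigma_{\min}$. On it, ARC makes the $K$ preliminary steps and may then follow the points $(x_k,0)$. By (14) and the monotonicity of the objective values, all iterations up to $K+N/2$ have gradient norm at least $\xi$ and gap at least $N\xi^2/2$. Since $N\asymp\xi^{-(1-p)}$, the theorem follows. ∎

Two remarks clarify the scope of the theorem.

- For fixed $\sigma_{\min}>0$, the order $\epsilon^{-1/2}$ in (9) is sharp for an elementary reason, like the one in [7, §3.3]. On $f(t)=2\epsilon\sqrt{1+t^2}$ with $t_0=3$, the gap and the gradient exceed $\epsilon$ while $t\ge2$. By (3), every step has length at most $\sqrt{2\epsilon/\sigma_{\min}}$.
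- The lower bounds use the freedom that Algorithm 1.1, like [7, Algorithm 1.2], leaves in choosing $\mathcal L_k$. For $p<1/3$ the slow run uses two-dimensional non-Krylov subspaces, and Theorem 2.5 shows that for TC.s non-Krylov steps are unavoidable. For $p=1/3$ the subproblems are solved completely.

### 3.5 Comparison with Newton's method

Newton's method takes $x_{k+1}=x_k-H_k^{-1}g_k$, and it can diverge on convex problems. We therefore call a Newton run *successful* if each of its steps is well defined and has $\rho_k\ge\eta_1$, with $\sigma_k=0$ in (1).

**Corollary 3.7.** *On $\mathcal F(L,D,\kappa_0)$, a successful Newton run has $\mathcal O(\epsilon^{-1/2})$ iterations with $\Delta_k>\epsilon$ and $\mathcal O(\epsilon^{-2/3})$ iterations with $\|g_k\|>\epsilon$. For suitable fixed $n,L,D,\kappa_0$, both orders are attained before the respective accuracy is first reached. In the runs attaining them, $\rho_k=1$ and the unit step is the exact line-search step.*

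*Proof.* Relations (3)–(5), Lemmas 2.2 and 2.3, and the proof of (8) remain valid with $\sigma_k=0$, $r_k=0$ and $p=1/3$. This gives the upper bounds.

For the lower bounds, apply Lemma 3.4 with zero weights and then Lemma 3.6. Choose $\xi$ as in Corollary 3.2. The conditions $g_{k+1}^Ts_k=0$ and $H_{k+1}\succ0$ make $x_{k+1}$ the unique minimizer along the search line. ∎

ARC with a fixed floor reduces the gradient to $\epsilon$ on these same functions in $\mathcal O(\epsilon^{-1/2})$ evaluations, by (9).

The lower bounds also apply to any Newton trust-region method that solves its subproblems exactly and does not reduce its radius when $\rho_k=1$. After a fixed rescaling of the variables, all the Newton steps fit within the initial radius.

## 4. Conclusions

For ARC with exact Hessians on convex objectives with Lipschitz Hessian and bounded level sets, the $\mathcal O(\epsilon^{-1/2})$ bound of [7] on the gap holds under much weaker conditions. With a floor on the weight, a constant relative residual is enough. Without a floor, a relative residual of order $\|g_k\|^{1/3}$ is enough, and for general subspaces no smaller exponent is. For the gradient, accurate subproblem solutions cannot replace the floor: exact ARC without a floor and successful Newton runs both have worst-case order $\epsilon^{-2/3}$.

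We have not determined the complexity of Krylov steps under TC.g($q$) with $q<1/3$ and no floor. Our examples attain (9) when $\sigma_{\min}$ and $\epsilon$ tend to zero together, so the best constant for fixed $\sigma_{\min}$ as $\epsilon\to0$ may be smaller. It also remains to be seen how closely a single objective, independent of $\epsilon$, can approach the bounds (8).

## References

[1] N. Agarwal and E. Hazan, *Lower bounds for higher-order convex optimization*, Proc. COLT, 2018; arXiv:1710.10329.

[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. 178 (2019), pp. 327–360.

[3] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France 111 (1983), pp. 429–448.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022), pp. 553–603.

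[5] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization*, SIAM J. Optim. 20 (2010), pp. 2833–2852.

[6] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization, Parts I and II*, Math. Program. 127 (2011), pp. 245–295, and 130 (2011), pp. 295–319.

[7] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Evaluation complexity of adaptive cubic regularization methods for convex unconstrained optimization*, Optim. Methods Softw. 27 (2012), pp. 197–219.

[8] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[9] R.S. Dembo, S.C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. 19 (1982), pp. 400–408.

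[10] N. Doikov and Yu. Nesterov, *Inexact tensor methods with dynamic accuracies*, Proc. ICML, 2020.

[11] G.N. Grapiglia and Yu. Nesterov, *Tensor methods for finding approximate stationary points of convex functions*, Optim. Methods Softw. 37 (2022), pp. 605–638.

[12] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015), pp. 1–14.

[13] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards 49 (1952), pp. 409–436.

[14] F. Jarre and Ph.L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program. 158 (2016), pp. 23–34.

[15] R. Jiang, P. Raman, S. Sabach, A. Mokhtari, M. Hong, and V. Cevher, *Krylov cubic regularized Newton: A subspace second-order method with dimension-free convergence rate*, Proc. AISTATS, 2024.

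[16] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[17] C. Sirotenko, *On the universality of simple trust-region algorithms*, arXiv:2607.19647, 2026.

## Appendix

*Proof of Lemma 3.5.* Write $g_0=\nabla f(x_0)$ and $\omega=\max(0.95,\gamma_3^{1/12})$. Define

$$z_K=0,\qquad z_k=z_{k+1}+\omega^k,\qquad\alpha_k=2\sigma_0\omega^{2k},\qquad\bar\alpha_k=\tfrac12(\alpha_k+\alpha_{k+1}),$$

$$\ell=\frac{\omega^{K-1}}{20},\qquad\ell_k=\frac{(\alpha_k-\alpha_{k+1})\,\omega^k}{\bar\alpha_k-\sigma_k\omega^{2k}}\quad(k<K).$$

Then $z_0\le1/(1-\omega)$. The denominator of $\ell_k$ lies in $[0.45\alpha_k,\alpha_k]$, so

$$(1-\omega^2)\,\omega^k\le\ell_k\le\omega^k/4. \tag{A1}$$

The minimality of $K$ gives $\gamma_3^K\gtrsim\xi^2$, and hence

$$\alpha_K\ge\alpha_K\ell\gtrsim\omega^{3K}\ge\gamma_3^{K/4}\gtrsim\xi^{1/2}. \tag{A2}$$

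Set

$$\hat f(x,z)=f(x)+\sum_{k<K}(\alpha_k-\alpha_{k+1})\chi_{\ell_k}(z-z_k)+\alpha_K\,\chi_\ell\!\left(z-2\ell-\frac{g_0^T(x-x_0)}{\alpha_K}\right).$$

*Regularity.* All terms are convex. By (A1), the intervals $[z_k-\ell_k,z_k+\ell_k]$ are disjoint and $(\alpha_k-\alpha_{k+1})/\ell_k^2\lesssim1$. Also $\alpha_K/\ell^2\lesssim1$, and $\|g_0\|\le\alpha_K$ by (14) and (A2). Since $\ell_k,\ell\le1$, the function $\hat f$ is regular.

*Claim 2.* We have $|g_0^T(x_k-x_0)|\lesssim\xi$, which is less than $\alpha_K\ell$ for small $\xi$ by (A2). So the last term of $\hat f$ vanishes near $(x_k,0)$. The sum vanishes there by (A1).

*Claim 1.* Let $k<K$. Near $(x_0,z_k)$ the last term of $\hat f$ is affine, with gradient $(-g_0,\alpha_K)$. Therefore

$$\nabla\hat f(x_0,z_k)=(0,\bar\alpha_k),\qquad\nabla^2\hat f(x_0,z_k)=\operatorname{diag}\left(\nabla^2f(x_0),\ \frac{\alpha_k-\alpha_{k+1}}{\ell_k}\right).$$

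By (A2), $\xi\le\bar\alpha_k\le2\sigma_0$. The definition of $\ell_k$ says that the model gradient vanishes at $(0,-\omega^k)$. This is therefore the exact step, and it leads to $(x_0,z_{k+1})$. By (4), the model decrease is at most $\frac23\alpha_k\omega^k$.

For $k<K-1$, convexity shows that the actual decrease is at least

$$\bar\alpha_{k+1}\omega^k\ge\omega^4\alpha_k\omega^k\ge0.81\,\alpha_k\omega^k.$$

For $k=K-1$, no term of $\hat f$ increases, and the last term decreases by

$$\alpha_K(\omega^{K-1}-2\ell)=0.9\,\omega^2\alpha_k\omega^k\ge0.81\,\alpha_k\omega^k.$$

In both cases $\rho_k>1$, so the iteration is very successful. ∎
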